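# Sharp Trade-offs for Sparse Sketching of Low-Rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many rows $m$, and how many nonzeros per column $s$, an oblivious sketch $\Phi\in\mathbb R^{m\times n}$ needs for the regression problem

$$\min_{\vartheta\in\mathcal S_{\odot D,R}}\|A\vartheta-b\|_2^2,$$

where $\mathcal S_{\odot D,R}$ consists of the vectorized $p_1\times\cdots\times p_D$ tensors of CP rank at most $R$. Let $\mu$ be the largest leverage score of $A$. For fixed $D$ and $p_d=p$, we show that a sparse Johnson-Lindenstrauss transform preserves all squared distances in $A\mathcal S_{\odot D,R}$ within a factor $1\pm\varepsilon$ using

$$m\approx\frac{V(t)}{\varepsilon}+\frac{V(t^2)}{\varepsilon^2}\ \text{ rows},\qquad t=\frac{\varepsilon s}{\mu},\qquad V(t)=\max\Big\{Rp,\ \min\Big\{p^D,\frac{(Rp)^D}{t^{D-1}}\Big\}\Big\},$$

whenever $t$ is at least polylogarithmic. We prove that this is optimal, up to logarithmic factors, among all oblivious sketches of column sparsity $s$. The upper bound extends to arbitrary $D$ and $p_d$, and to the Tucker model. It improves the theorem of Haupt, Li and Woodruff (2017) by removing the condition number, allowing arbitrary leverage scores, and making the sparsity linear in $1/\varepsilon$.

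## 1 Introduction

In tensor regression one observes $b=A\,\mathrm{vec}(\Theta)+z$, where the design $A\in\mathbb R^{n\times\prod p_d}$ is known, $z$ is noise, and $\Theta\in\mathbb R^{p_1\times\cdots\times p_D}$ is to be estimated. The CP model restricts $\mathrm{vec}(\Theta)$ to

$$\mathcal S_{\odot D,R}=\Big\{\sum_{r=1}^R\theta_D^{(r)}\otimes\cdots\otimes\theta_1^{(r)}\ \Big|\ \theta_d^{(r)}\in\mathbb R^{p_d}\Big\},$$

which has $R\sum p_d$ parameters. When $n$ is large, it pays to replace $(A,b)$ by $(\Phi A,\Phi b)$ for a sparse random matrix $\Phi$. We consider two guarantees:

$$\|\Phi A(\vartheta-\varphi)\|_2^2=(1\pm\varepsilon)\|A(\vartheta-\varphi)\|_2^2\quad\text{for all }\vartheta,\varphi\in\mathcal S_{\odot D,R},\tag{1}$$

$$\|\Phi(A\vartheta-b)\|_2^2=(1\pm\varepsilon)\|A\vartheta-b\|_2^2\quad\text{for all }\vartheta\in\mathcal S_{\odot D,R}.\tag{2}$$

Under (2), a minimizer of the sketched problem is a $(1+\mathcal O(\varepsilon))$-approximate minimizer of the original one.

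Haupt, Li and Woodruff (2017, Theorem 5), building on Bourgain et al. (2015), bound the expected distortion in (1) by $\varepsilon$ for a sparse Johnson-Lindenstrauss transform (SJLT). They assume that the largest leverage score satisfies $\mu\le(R\sum_{d\ge2}p_d)^{-2}$, and that

$$m\gtrsim\varepsilon^{-2}R\sum p_d\,\log\Big(DR\kappa(A)\sum p_d\Big)\log^4m\log^5n,\qquad s\gtrsim\varepsilon^{-2}\log^2\Big(\sum p_d\Big)\log^6m\log^5n,\tag{3}$$

where $\kappa(A)$ is the condition number.

Later work covers two extremes. To describe them, fix $D$, take $p_d=p$, and let the failure probability be constant.

At one extreme, Zhang and Kileel (2023, 2025) bound covering numbers and norming sets of polynomial images without any condition number. With the tail bound of Kane and Nelson (2014), their norming sets give (1) for every design with $m=\mathcal O(\varepsilon^{-2}Rp\log(Rp))$. This sketch is nearly dense, having $s\simeq\varepsilon m$. Using the tail bounds for flat vectors of Jagadeesan (2019) instead leads to sparsity about $\mu(Rp)^2/\varepsilon$, so the quadratic leverage condition reappears.

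At the other extreme, one can embed the whole column space of $A$ with $m=\mathcal O(p^D/\varepsilon^2)$ and $s=\mathcal O(\varepsilon^{-1}\log p)$ (Heidary, 2026), or with sparsity about $\mu/\varepsilon$ (Chenakkod et al., 2024).

We determine the trade-off between these extremes. The upper bound is Theorem 3, and the matching lower bound is Theorem 5. Three consequences follow.

- For constant $\varepsilon$ and $Rp\ll m\ll p^D$, the optimal trade-off is $m\,(s/\mu)^{D-1}\approx(Rp)^D$, up to logarithmic factors.
- The leverage threshold for a sketch with nearly $Rp$ rows and polylogarithmic sparsity is $\mu\approx1/(Rp)$, rather than $1/(Rp)^2$.
- Sparsity about $\mu Rp/\varepsilon$ allows $m=\mathcal O(\varepsilon^{-2}(Rp+\log(n/\varepsilon)))$, with no logarithm multiplying $Rp$.

The main step is Lemma 2. If the $r$-th tensor powers of a set of unit vectors span a space of dimension $h^r$, then each of these vectors is dominated, coordinate by coordinate, by one of at most $rn^r$ fixed vectors of squared norm $h$. These envelopes let us use the chaining with adaptive truncation of Ossiander (1987).

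Related dimension counts appear in earlier work. Tikhomirov (2026) uses symmetric powers to count level sets of vectors in a subspace, which is the closest antecedent of Lemma 2. Dartois and McKenna (2026) use them to bound injective norms, and Hilbert functions underlie the norming sets used by Zhang and Kileel (2025). Our passage from dimensions to envelopes borrows from sequential universal coding (Shtarkov, 1987). The lower bound combines the degeneration method of Strassen (1987) and Vrana and Christandl (2017) with heavy-row and collision arguments in the style of Chandar (2010) and Nelson and Nguyễn (2013, 2014).

**Notation.** We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\simeq y$ if $x\lesssim y\lesssim x$. In a hypothesis, $\gtrsim$ refers to a sufficiently large universal constant. Constants $c_D,C_D$ depend only on $D$. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $P_E$ is the orthogonal projection onto $E$. Throughout, $D\ge2$ and $\varepsilon,\delta\in(0,1/2]$. We say that $\Phi$ *$\varepsilon$-embeds* a set if $\|\Phi x\|_2^2=(1\pm\varepsilon)\|x\|_2^2$ for all $x$ in it.

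## 2 Background

**Definition 1** (Leverage Scores)**.** The leverage scores of a subspace $E\subseteq\mathbb R^n$ are the numbers $\|P_Ee_j\|_2^2$, $j\in[n]$. The leverage scores of a matrix are those of its column space.

If all leverage scores are at most $\mu$, then $\|x\|_\infty\le\sqrt\mu\|x\|_2$ on $E$. The value $\mu=1$ is always admissible.

**Definition 2** (SJLT)**.** For $1\le s\le m$, an SJLT with column sparsity $s$ has entries $\Phi_{aj}=\sigma_{aj}\chi_{aj}/\sqrt s$. The $\sigma_{aj}$ are independent uniform signs. The matrix $\chi\in\{0,1\}^{m\times n}$ is independent of the signs and has independent columns. Each column contains exactly $s$ ones and satisfies $\mathbb E\prod_{a\in S}\chi_{aj}\le(s/m)^{|S|}$ for all $S\subseteq[m]$.

This is the class of sketches used by Haupt et al. (2017).

**Definition 3** (Multilinear Model)**.** A multilinear model is the image $\mathcal X$ of a $D$-linear map $f:\mathbb R^{k_1}\times\cdots\times\mathbb R^{k_D}\to E$, where $E\subseteq\mathbb R^n$ is a subspace of dimension at most $N$. Put $k=\sum k_d$, and let $K$ be the least power of two that is at least $k\log(eD)$. For integers $r\ge1$ and reals $t\ge1$, define

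$$H(r)=\min\Big\{\binom{N+r-1}{r},\ \prod_{d=1}^D\binom{k_d+r-1}{r}\Big\},\qquad W(t)=\max_{t\le r\le K}rH(r)^{1/r},$$

with $W(t)=0$ for $t>K$.

The function $W$ is nonincreasing, and $W(t)\ge K$ for $t\le K$. We abbreviate

$$L=\log\frac{2nmK}{\varepsilon\delta}.$$

We use two published results.

*Majorizing measures* (Talagrand, 2005). Every finite $T\subset\mathbb R^n$ has nested partitions $\mathcal Q_0,\mathcal Q_1,\dots$ with $|\mathcal Q_\nu|\le2^{2^\nu}$ and
$$\max_{x\in T}\sum_\nu2^{\nu/2}\operatorname{diam}Q_\nu(x)\lesssim\mathbb E\max_{x\in T}\langle g,x\rangle .$$
Here $Q_\nu(x)$ is the cell containing $x$, diameters are Euclidean, and $g$ is standard Gaussian.

*Hanson-Wright inequality* (Rudelson and Vershynin, 2013). If $S$ has zero diagonal, $\sigma$ is a vector of independent signs and $u\ge1$, then $|\sigma^\top S\sigma|\lesssim\sqrt u\|S\|_F+u\|S\|_2$ with probability at least $1-2e^{-u}$.

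## 3 Dimensionality Reduction for CP Decomposition

All our upper bounds come from one theorem on multilinear models. Proofs are deferred to the appendices.

**Theorem 1.** Let $\mathcal X\subseteq E$ be a multilinear model, where $E$ has leverage scores at most $\mu$. Let $\Phi$ be an SJLT and let $t\ge1$.

(a) $\Phi$ $\varepsilon$-embeds $\mathcal X$ with probability at least $1-\delta$ if
$$m\gtrsim\frac{K+L}{\varepsilon^2}+L^5\Big(\frac{W(t)}{\varepsilon}+\frac{W(t^2)}{\varepsilon^2}\Big),\qquad s\gtrsim\frac{\mu tL^4}{\varepsilon}.\tag{4}$$

(b) For any fixed $v\perp E$, $\Phi$ $\varepsilon$-embeds $\mathcal X+\mathbb Rv$ with probability at least $1-\delta$ if
$$m\gtrsim\frac{K+L+L^5W(t)}{\varepsilon^2},\qquad s\gtrsim\frac{(1+\mu t)L^4}{\varepsilon}.\tag{5}$$

If $t\ge K$, then $L^4$ may be replaced by $L^2$ in both parts.

Under (4), the proof also bounds the expected maximal distortion by $\varepsilon$.

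### 3.1 General Ranks and Tensors

In the rest of this section, $K$, $W$ and $L$ are computed from $k_d=2Rp_d$ and $N=1+\prod p_d$. Thus $K\simeq R\log(eD)\sum p_d$.

**Theorem 2.** Let $A$ have leverage scores at most $\mu$, let $b\in\mathbb R^n$ be arbitrary, let $\Phi$ be an SJLT, and let $t\ge1$. Each of the following holds with probability at least $1-\delta$:

- guarantee (1), under (4);
- guarantee (2), under (5);
- guarantee (2), under (4), if $[A,b]$ also has leverage scores at most $\mu$.

For $t\ge K$, the factor $L^4$ may again be replaced by $L^2$.

Taking $t=2K$ removes the terms involving $W$.

**Corollary 1.** Suppose $m\gtrsim\varepsilon^{-2}\big(R\log(eD)\sum p_d+L\big)$. Then (1) holds with probability at least $1-\delta$ if $s\gtrsim\mu KL^2/\varepsilon$. The same is true of (2) if $s\gtrsim(1+\mu K)L^2/\varepsilon$.

In particular, one nonzero per column gives (1) as soon as $\mu$ is a small multiple of $\varepsilon/(KL^2)$. The next corollary also covers a first mode much longer than the others.

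**Corollary 2.** Suppose $\mu\le2/\big(R\log(eD)\sum_{d\ge2}p_d\big)$. Then each of (1) and (2) holds with probability at least $1-\delta$ if
$$m\gtrsim\varepsilon^{-2}L^5R\log(eD)\sum p_d,\qquad s\gtrsim\varepsilon^{-1}L^4.$$

Since $\log(eD)\le2(D-1)$, the leverage hypothesis of Haupt et al. (2017) implies this one. Also, $L\simeq\log n$ when $m\le n$ and $\delta\ge1/n$. Corollary 2 therefore improves both bounds in (3) for all $R,D,p_1,\dots,p_D$.

### 3.2 Modes of Equal Length

For $p_d=p\ge2$ and $1\le R\le p^{D-1}$, define
$$V(t)=\max\Big\{Rp,\ \min\Big\{p^D,\frac{(Rp)^D}{t^{D-1}}\Big\}\Big\}.$$
The restriction on $R$ loses nothing, because every tensor of this format has rank at most $p^{D-1}$.

**Theorem 3.** Let $A$ have leverage scores at most $\mu$, and let $t\ge1$. An SJLT satisfies (1) with probability at least $1-\delta$ if
$$m\ge C_DL^5\Big(\frac{V(t)}{\varepsilon}+\frac{V(t^2)}{\varepsilon^2}\Big),\qquad s\gtrsim\frac{\mu tL^4}{\varepsilon}.$$

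The two terms reflect different obstructions. The first arises when many columns of $\Phi$ meet in one row. The second arises when many columns collide with one given column.

## 4 Dimensionality Reduction for Tucker Decomposition

The Tucker model with ranks $R_1,\dots,R_D$ consists of the vectors
$$\sum_{r_1=1}^{R_1}\cdots\sum_{r_D=1}^{R_D}g(r_1,\dots,r_D)\,\theta_D^{(r_D)}\otimes\cdots\otimes\theta_1^{(r_1)}.$$
This expression is $(D+1)$-linear in the core $g$ and the factor matrices.

**Theorem 4.** Theorem 2 holds for the Tucker model, with $K,W,L$ computed from $N=1+\prod p_d$ and the $D+1$ dimensions $2\prod R_d,\,2R_1p_1,\dots,2R_Dp_D$. In particular,
$$K\simeq\Big(\prod R_d+\sum R_dp_d\Big)\log(eD).$$
For any $b$, the analogue of (2) holds with probability at least $1-\delta$ if $m\gtrsim(K+L)/\varepsilon^2$ and $s\gtrsim(1+\mu K)L^2/\varepsilon$.

## 5 Lower Bounds

The next theorem allows arbitrary entries in $\Phi$, with arbitrary dependence among them.

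**Theorem 5.** Let $p_d=p\ge2$, $1\le R\le p^{D-1}$, $\mu\in(0,1]$ and $n\ge800p^{2D}/(\mu\varepsilon^3)$. Let $\Phi\in\mathbb R^{m\times n}$ be a random matrix with at most $s$ nonzeros per column. Suppose that for every design with leverage scores at most $\mu$, guarantee (1) holds with probability at least $1-\varepsilon^3/200$. Then
$$m\ge c_D\Big(\frac{V(t)}{\varepsilon}+\frac{V(t^2)}{\varepsilon^2}\Big),\qquad t=\max\{1,\varepsilon s/\mu\}.$$

**Corollary 3.** Take $p,R,\mu,n$ as in Theorem 5. Suppose $\delta\le\varepsilon^3/200$ and $t=\varepsilon s/\mu\ge C_D\log^4(n/\delta)$. Let $m^*$ be the least number of rows of a random matrix, with at most $s$ nonzeros per column, that satisfies (1) with probability at least $1-\delta$ for each such design. Then
$$c_D\ \le\ \frac{m^*}{V(t)/\varepsilon+V(t^2)/\varepsilon^2}\ \le\ C_D\log^{8D}(n/\delta).$$

We do not determine the logarithmic factors or the dependence on $D$. The lower bound concerns column-sparse matrices, so it does not apply to sketches preceded by a Hadamard transform.

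# A Proof of Theorem 1

We may assume $\mathcal X\ne\{0\}$. Let $\mathcal T$ be the set of unit vectors in $\mathcal X$. Put $I=\log_2K\le2L$ and $u_i=2^iL$.

Lemma 3 supplies a finite set $T\subseteq\mathcal T$ such that every point of $\mathcal T$ is within distance $\varepsilon/(8n)$ of $T\cup(-T)$. It also supplies nested partitions $\mathcal P_0,\dots,\mathcal P_I$ of $T$, the last into singletons, with the following properties. Write $B_i(x)$ for the cell of $x$ in $\mathcal P_i$, and define $F_B(j)=\max_{x,x'\in B}|x_j-x'_j|$. Then, for $B\in\mathcal P_i$ and $x\in T$,

$$\log|\mathcal P_i|\lesssim u_i,\qquad\|F_B\|_\infty^2\le\frac{4\mu}{2^i},\qquad\|F_B\|_2^2\le4H(2^i)^{1/2^i},\qquad\sum_{l=0}^I\sqrt{u_l}\operatorname{diam}B_l(x)\lesssim\sqrt K.\tag{6}$$

Choose a point in every cell, and let $\pi_i=\pi_i(x)$ be the point chosen in $B_i(x)$. Set $\pi_{-1}=0$ and

$$\Delta_i=\pi_i-\pi_{i-1},\qquad\rho_i=x-\pi_i,\qquad\alpha_i=\sqrt{L^3W(2^i)/m},\qquad\beta_i=L\sqrt{2^i\mu/s}.$$

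Then $\rho_I=0$, $\|\Delta_i\|_\infty\lesssim\sqrt{\mu/2^i}$, and

$$\sum_{i=0}^I\sqrt{u_i}\|\Delta_i\|_2\lesssim\sqrt{K+L}.\tag{7}$$

**Part 1: Bound linear forms.** Fix $y\in\mathbb R^m$, a level $i$ and a constant $\lambda\ge1$. We claim that with probability at least $1-e^{-\lambda u_i}$, all $x\in T$ satisfy

$$|\langle y,\Phi\Delta_i\rangle|\lesssim\|y\|_2\|\Delta_i\|_2\sqrt{u_i/m}+\|y\|_\infty\beta_i,\tag{8}$$

$$|\langle y,\Phi\rho_i\rangle|\lesssim\|y\|_2\,\alpha_i+\|y\|_\infty\beta_i.\tag{9}$$

The implied constants depend on $\lambda$. Since $B_i(x)$ determines $\Delta_i$, estimate (8) follows from Lemma 4 and a union bound over $\mathcal P_i$.

For (9), assume $i<I$ and $\|y\|_2=1$. For $i\le l\le I$, put

$$\gamma_l=2\sqrt{W(2^i)/2^l},\qquad\tau_l=\gamma_l\sqrt{s/(mu_l)},\qquad G_l(a,j)=|y_a|F_{B_l(x)}(j).$$

The arrays $G_l$ decrease entrywise with $l$, and $G_I=0$. Using entrywise norms, (6) gives $\|G_l\|_2\le\gamma_l$. The thresholds $\tau_l$ are chosen so that

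$$\gamma_l\sqrt{\frac{u_l}m}=\frac{u_l\tau_l}{\sqrt s}=\frac{\sqrt s}{m}\cdot\frac{\gamma_l^2}{\tau_l}=2\sqrt{\frac{LW(2^i)}m}=:\omega.$$

Let $\nu=\nu(a,j)$ be the first $l\ge i$ with $G_l(a,j)>\tau_l$, or $I$ if there is none. Telescoping gives

$$y_a(\rho_i)_j=\sum_{l=i+1}^Iy_a(\Delta_l)_j\mathbf 1[\nu\ge l]+\sum_{l=i}^{I-1}y_a(\rho_l)_j\mathbf 1[\nu=l].$$

We multiply by $\Phi_{aj}$ and sum over $(a,j)$. At level $l$ we use Lemma 4 with $u$ a large multiple of $u_l$, and take a union bound over $\mathcal P_l$.

The $l$-th array in the first sum is determined by $B_l(x)$. Its $\ell_2$ norm is at most $\gamma_{l-1}$, and its $\ell_\infty$ norm is at most $\tau_{l-1}$. By (16), it contributes $\mathcal O(\omega)$.

The $l$-th array in the second sum is dominated in absolute value by $G_l\mathbf 1[\nu=l]$, which is determined by $B_l(x)$. The dominating array has $\ell_1$ norm at most $\gamma_l^2/\tau_l$. Its $\ell_\infty$ norm is at most $\tau_{l-1}$ when $l>i$, and at most $2\|y\|_\infty\sqrt{\mu/2^i}$ when $l=i$. By (17), the contribution is $\mathcal O(\omega)$, with an additional $\mathcal O(\|y\|_\infty\beta_i)$ when $l=i$.

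There are $\mathcal O(L)$ levels, and $L\omega=2\alpha_i$. This proves (9).

Let $\Phi'$ be an independent copy of $\Phi$. Below, each estimate of level $i$ is applied to $e^{\mathcal O(u_i)}$ vectors $y$. For $\Phi$, these vectors are deterministic or functions of $\Phi'$, on which we condition. The same holds with the two matrices exchanged. If $\lambda$ is a large universal constant, all estimates in Parts 2 and 3 therefore hold together with probability at least $1-e^{-3L}$.

**Part 2: Bound the largest coordinates.** Define

$$i_1=\min\{I,1+\lfloor\log_2t\rfloor\},\qquad i_2=\min\{I,2i_1\},\qquad\zeta=\sqrt{\frac{K+L+L^3W(t)}m}+L\sqrt{\frac{t\mu}s}.$$

Then $i_1\ge1$ and $\beta_{i_1}\lesssim\zeta$. If $i_1<I$, then $t<2^{i_1}<K$, so $\alpha_{i_1}\le\zeta$ and $W(t)\ge K$. If $i_2<I$, then $2^{i_2}>t^2$.

A *test vector of size $c$* has $c$ nonzero entries, each equal to $\pm c^{-1/2}$. Let $\|z\|_{[c]}$ be the maximum of $\langle y,z\rangle$ over test vectors $y$ of size at most $c$. This is a norm. For $a\le\min\{c,m\}$, the $a$-th largest absolute entry of $z$ is at most $\|z\|_{[c]}/\sqrt a$. Hence, if $z^\flat$ is $z$ with its $c$ largest absolute entries set to zero, then

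$$\|z^\flat\|_\infty\le\frac{\|z\|_{[c]}}{\sqrt c},\qquad|\langle z-z^\flat,z'\rangle|\le L\,\|z\|_{[c]}\|z'\|_{[c]}.\tag{10}$$

The second bound uses the rearrangement inequality and $1+\log m\le L$.

Set $c_0=2^{i_1}$ if $i_1<I$, and $c_0=1$ otherwise. We claim that

$$\|\Phi x\|_{[c_0]}\lesssim\zeta\quad\text{for all }x\in T,\tag{11}$$

$$\|\Phi(x-x')\|_{[2^i]}\lesssim\zeta\quad\text{whenever }i_1\le i<I\text{ and }B_i(x)=B_i(x').\tag{12}$$

Consider a test vector $y$ of size $c$, and let $l=\lceil\log_2c\rceil$. There are at most $(2m)^c\le e^{u_l}$ such vectors.

If $c\le c_0$, write $x=\pi_l+\sum_{l<l'\le i_1}\Delta_{l'}+\rho_{i_1}$. Lemma 4, a union bound over $\mathcal P_l$, and $\|\pi_l\|_\infty\le\sqrt\mu$ give
$$|\langle y,\Phi\pi_l\rangle|\lesssim\sqrt{u_l/m}+\beta_l\lesssim\zeta.$$
Here we used $u_l=L$ if $i_1=I$, and $u_l\le LK\le LW(t)$ otherwise. By (7), (8) and (9), the other terms total $\mathcal O(\zeta)$. This proves (11), and it handles the test vectors of size at most $c_0$ in (12).

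If $c_0<c\le2^i$ in (12), then $i_1<l\le i$ and $x-x'=\rho_l(x)-\rho_l(x')$. Estimate (9) gives the bound $\mathcal O(\alpha_l+\beta_l/\sqrt c)=\mathcal O(\zeta)$. This completes (12). Both claims also hold for $\Phi'$.

**Part 3: Bound the decoupled form.** Let
$$Y=\max_{x\in T}|\langle\Phi x,\Phi'x\rangle|,\qquad M=\max_{x\in T}\|\Phi x\|_2+\max_{x\in T}\|\Phi'x\|_2.$$
We start from the identity

$$\langle\Phi\pi_{i_2},\Phi'\pi_{i_2}\rangle=\sum_{i=0}^{i_2}\big(\langle\Phi\Delta_i,\Phi'\pi_i\rangle+\langle\Phi\pi_{i-1},\Phi'\Delta_i\rangle\big).\tag{13}$$

The two kinds of summand are handled in the same way, so we treat the first. Given $\Phi'$, the vector $\Phi'\pi_i$ takes at most $|\mathcal P_i|$ values.

If $i_1=I$, apply (8) with $y=\Phi'\pi_i$. This vector has $\|y\|_2\le M$ and, by (11), $\|y\|_\infty\lesssim\zeta$. Using (7) and summing the geometric sequence $\beta_i$, we obtain

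$$Y\lesssim M\sqrt{(K+L)/m}+\zeta^2.\tag{14}$$

Now suppose $i_1<I$. Remove the $c_0$ largest entries of $\Phi'\pi_i$. By (10) and (11), they contribute $\mathcal O(L\zeta^2)$. By (8), the remaining entries contribute
$$\mathcal O\big(M\|\Delta_i\|_2\sqrt{u_i/m}+\zeta2^{-i_1/2}\beta_i\big).$$
Since $i\le2i_1$, we have $2^{-i_1/2}\beta_i\le\beta_{i_1}\lesssim\zeta$. Thus (13) is $\mathcal O(M\sqrt{(K+L)/m}+L^2\zeta^2)$.

If $i_2<I$, we must also bound $\langle\Phi x,\Phi'x\rangle-\langle\Phi\pi_{i_2},\Phi'\pi_{i_2}\rangle$. This difference equals

$$\langle\Phi\rho_{i_2},\Phi'\pi_{i_2}\rangle+\langle\Phi\pi_{i_2},\Phi'\rho_{i_2}\rangle+\sum_{i=i_2+1}^I\big(\langle\Phi\rho_{i-1},\Phi'\Delta_i\rangle+\langle\Phi\Delta_i,\Phi'\rho_i\rangle\big).$$

Up to exchanging the matrices, each nonzero term is $\langle\Phi\rho_i,\Phi'z\rangle$ for some $i_2\le i<I$. Here $z=\pi_{i_2}$ with $i=i_2$, or $z=\Delta_{i+1}$, or $z=\Delta_i$ with $i>i_2$. In each case $B_{i+1}(x)$ determines $z$, and $\|\Phi'z\|_2\le2M$.

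Take $c=2^{i-i_1}\le2^{i-1}$. Then $\|\Phi\rho_i\|_{[c]}\lesssim\zeta$ by (12). Also $\|\Phi'z\|_{[c]}\lesssim\zeta$: in the first case $c=c_0$ and (11) applies, and in the other two cases (12) applies. We use (10) for the $c$ largest entries of $\Phi'z$ and (9) for the rest. This gives

$$|\langle\Phi\rho_i,\Phi'z\rangle|\lesssim L\zeta^2+M\alpha_i+\zeta\beta_i/\sqrt c\lesssim L\zeta^2+M\sqrt{L^3W(t^2)/m}.$$

Summing over $\mathcal O(L)$ terms, we conclude that for $i_1<I$,

$$Y\lesssim M\sqrt{\frac{K+L+L^5W(t^2)}m}+L^2\zeta^2,\qquad L^2\zeta^2\lesssim\frac{L^5W(t)}m+\frac{L^4t\mu}s.\tag{15}$$

**Part 4: Conclude (a).** By (14) and (15), condition (4) implies $4Y\le\varepsilon(M+1)/12$ with probability at least $1-e^{-3L}$. When $t\ge K$, only (14) is needed, so $L^2$ suffices in the condition on $s$.

Let $Z=\max_{x\in T}|\|\Phi x\|_2^2-1|$, and define $Z'$ likewise from $\Phi'$. Since $M\le2+(Z+Z')/2$, on the same event we have
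$$4Y\le\varepsilon/4+(Z+Z')/4.$$
Off this event we still have $Y\le n$, because $\|\Phi\|_F^2=\|\Phi'\|_F^2=n$. Lemma 5 with $\psi(z)=\max\{z-\varepsilon/2,0\}$ gives

$$\mathbb E\psi(Z)\le\mathbb E\psi(4Y)\le\tfrac14\mathbb E\psi(Z)+\tfrac14\mathbb E\psi(Z')+4ne^{-3L}.$$

Hence $\mathbb E\psi(Z)\le8ne^{-3L}\le\varepsilon\delta/8$. It follows that $\mathbb P(Z>3\varepsilon/4)\le\delta$ and $\mathbb EZ<3\varepsilon/4$. Passing from $T$ to $\mathcal T$ changes the distortion by at most $2n\cdot\varepsilon/(8n)=\varepsilon/4$. This proves (a).

**Part 5: Conclude (b).** Condition (5) implies (4), so we may assume $\|v\|_2=1$. We first treat $v$ alone, following Cohen et al. (2018).

Given $\chi$, we have $\|\Phi v\|_2^2-1=\sigma^\top S\sigma$, where $S$ is block diagonal. Its $a$-th block is the off-diagonal part of $s^{-1}(\chi_{aj}\chi_{al}v_jv_l)_{j,l}$. Each block is a difference of two positive semidefinite matrices of norm at most $1/s$, so $\|S\|_2\le1/s$. Applying (17) to one column conditionally on another gives
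$$\|S\|_F^2\le s^{-2}\max_{j\ne l}\sum_a\chi_{aj}\chi_{al}\lesssim 1/m+L/s^2$$
with probability at least $1-e^{-5L}$. The Hanson-Wright inequality, together with Hoeffding's inequality in each row, now yields
$$\big|\|\Phi v\|_2^2-1\big|\lesssim\sqrt{L/m}+L/s,\qquad\|\Phi v\|_\infty\lesssim\sqrt{L/s}$$
with probability at least $1-e^{-4L}$. Under (5), the first quantity is at most $\varepsilon$.

Next, write $x=\sum_{i\le i_1}\Delta_i+\rho_{i_1}$ and apply (8) and (9) with $y=\Phi'v$. With probability at least $1-e^{-3L}$,
$$\max_{x\in T}|\langle\Phi x,\Phi'v\rangle|\lesssim\sqrt{\frac{K+L+L^3W(t)}m}+\frac{L^{3/2}\sqrt{\mu t}}s.$$
Condition (5), even with $L^2$ in place of $L^4$, makes this maximum at most $\varepsilon/8$. As $v\perp T$, Lemma 5 gives $\mathbb E\psi(\max_{x\in T}|\langle\Phi x,\Phi v\rangle|)\le4ne^{-3L}$. Arguing as in Part 4, we get $\sup_{x\in\mathcal T}|\langle\Phi x,\Phi v\rangle|\le\varepsilon$ with probability at least $1-\delta$.

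Combining this with (a), with probability at least $1-3\delta$, all $x\in\mathcal X$ and $\gamma\in\mathbb R$ satisfy
$$\big|\|\Phi(x+\gamma v)\|_2^2-\|x+\gamma v\|_2^2\big|\le\varepsilon(\|x\|_2+|\gamma|)^2\le2\varepsilon\|x+\gamma v\|_2^2.$$
Rescaling $\varepsilon$ and $\delta$ proves (b). □

# B Proofs of Theorems 2–4 and the Corollaries

**Theorems 2 and 4.** Let $\vartheta(\Theta_1,\dots,\Theta_D)$ be the CP tensor with factor matrices $\Theta_d\in\mathbb R^{p_d\times R}$. The vector $A\vartheta(\Theta)-A\vartheta(\Theta')$ is $D$-linear in the pairs $(\Theta_d,\Theta_d')$. So Theorem 1(a) gives (1).

For any fixed $b_0$, the vector $A\vartheta(\Theta)-\gamma_1\cdots\gamma_Db_0$ is $D$-linear in the pairs $(\Theta_d,\gamma_d)$. Each pair has $Rp_d+1\le k_d$ coordinates, and we may pad it with unused ones. For the second claim, use Theorem 1(b) with $E=\operatorname{span}(A)$, $b_0=P_Eb$ and $v=b-b_0$. For the third, use Theorem 1(a) with $E=\operatorname{span}[A,b]$ and $b_0=b$.

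The Tucker case is identical, with the core as one more argument. □

**Corollaries 1 and 2.** Corollary 1 is the case $t=2K$. For Corollary 2, take $t=\log(eD)\sum_{d\ge2}k_d$, so that $\mu t\le4$. We use the bound $\binom{q+r-1}r\le(e(q+r)/r)^r$ for the first mode, and Lemma 1(b) for the others. For $t\le r\le K$, they give $rH(r)^{1/r}\le e^4(k_1+r)\le2e^4K$. Hence $W(t)\lesssim K$, and (5) holds. □

**Theorem 3.** For $t\le r\le K\le C_DRp$, the same binomial bound gives
$$rH(r)^{1/r}\le\min\Big\{e(N+r),\ \frac{e^D(2Rp+r)^D}{r^{D-1}}\Big\}\le C_DV(t).$$
Thus $W\le C_DV$. Also $K\le C_DV(t^2)$, so (4) holds. □

**Corollary 3.** The lower bound is Theorem 5. For the upper bound we may assume $m\le n$, since otherwise the identity matrix suffices. Then $L\le C_D\log(n/\delta)$. Apply Theorem 3 with
$$t'=\min\big\{Rp,\ t/(C_D\log^4(n/\delta))\big\}\ge1.$$
The required sparsity is at most $s$, and it is at most the required number of rows. Finally, $V$ is constant on $[Rp,\infty)$, and $V(\tau/\Lambda)\le\Lambda^{D-1}V(\tau)$ for $\Lambda\ge1$. The total power of the logarithm is therefore at most $5+8(D-1)\le8D$. □

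# C Proof of Theorem 5

Split $Gh$ coordinates into $G$ blocks of size $h$. Let $\mathcal B_{G,h}\subset\mathbb R^{Gh}$ be the set of vectors with at most one nonzero entry in each block.

Put $\ell=\lfloor(R^{1/(D-1)}+1)/2\rfloor$. Then $(2\ell-1)^{D-1}\le R$ and $R^{1/(D-1)}/3\le\ell\le p$. For an integer $1\le w\le w_{\max}:=\lfloor p/\ell\rfloor$, set

$$G=\ell^Dw,\qquad h=\lfloor p/(\ell w)\rfloor^D,\qquad\text{so that}\quad\frac{p^D}{2^Dw^{D-1}}\le Gh\le p^D.$$

Lemma 6 gives matrices $A_\eta\in\mathbb R^{Gh\times p^D}$ such that each $x\in\mathcal B_{G,h}$ equals $\lim_{\eta\to0}A_\eta\vartheta_\eta$ for some $\vartheta_\eta\in\mathcal S_{\odot D,R}$.

**Part 1: Reduce to independent columns.** Let $\nu=\lceil1/\mu\rceil$ and $n'=\lfloor n/\nu\rfloor\ge200p^{2D}/\varepsilon^3$. Let $J:\mathbb R^{n'}\to\mathbb R^n$ be the isometry that sends the basis vectors to normalized indicators of disjoint sets of size $\nu$. Every subspace of its range has leverage scores at most $\mu$. The matrix $\Psi=\Phi J$ has at most $\bar s=s\nu\le2s/\mu$ nonzeros per column.

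For a map $\iota:[Gh]\to[n']$, let $S_\iota$ send $e_j$ to $e_{\iota(j)}$. If $\iota$ is injective, then $JS_\iota$ is an isometry, and $JS_\iota A_\eta$ is an admissible design. Apply (1) to this design with $\varphi=0$ and $\eta=1,\frac12,\frac13,\dots$. By the reverse Fatou lemma, with probability at least $1-\varepsilon^3/200$ the guarantee holds for infinitely many of these $\eta$. Taking limits, $\Psi S_\iota$ then $\varepsilon$-embeds $\mathcal B_{G,h}$.

Now draw the values $\iota(j)$ independently and uniformly. The map fails to be injective with probability at most $(Gh)^2/n'\le\varepsilon^3/200$. By averaging, we can fix $\Psi$ so that $\Psi S_\iota$ $\varepsilon$-embeds $\mathcal B_{G,h}$ with probability at least $1-\varepsilon^3/100$ over $\iota$.

The columns of $\Psi S_\iota$ are now i.i.d. If $G\ge2$, Lemma 8 gives, for a universal $C_1\ge1$,

$$\frac Gm\le C_1\varepsilon^2,\qquad\min\Big\{\frac{Gh}m,\frac G{\bar s^{\,q}}\Big\}\le C_1\varepsilon^q\quad(q=1,2).$$

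**Part 2: Choose $w$.** For $w=w_{\max}$ we have $G\ge\max\{2,c_DRp\}$. Hence $m\ge c_DRp/\varepsilon^2$.

Fix $q\in\{1,2\}$ and put $w=\lceil5C_1t^q/\ell^D\rceil$.

If $w>w_{\max}$, then $t^q\ge c_DRp$. So $V(t^q)\le C_DRp$, and the preceding bound gives $m\ge c_DV(t^q)/\varepsilon^q$.

If $w\le w_{\max}$, then $G\ge5C_1t^q$. Since $\varepsilon\bar s\le2t$, we have $G/\bar s^{\,q}>C_1\varepsilon^q$. Therefore $m\ge Gh/(C_1\varepsilon^q)$. Moreover, $w\le2\max\{1,5C_1t^q/\ell^D\}$ and $\ell^{D-1}\ge c_DR$, so
$$Gh\ge c_D\min\Big\{p^D,\ \frac{(Rp)^D}{t^{q(D-1)}}\Big\}.$$
Together with $m\ge c_DRp/\varepsilon^2$, this again gives $m\ge c_DV(t^q)/\varepsilon^q$.

Averaging the bounds for $q=1$ and $q=2$ proves the theorem. □

# D Intermediate Results

In Lemmas 1–3, $\mathcal T$ is the set of unit vectors of a nonzero multilinear model. We write $\mathcal H_r=\operatorname{span}\{x^{\otimes r}:x\in\mathcal T\}$, and $\Pi_r$ for the orthogonal projection onto $\mathcal H_r$.

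**Lemma 1.** (a) $\dim\mathcal H_r\le H(r)\le(r+1)^k$.

(b) Suppose at most $D$ positive integers $q_d$ have sum $q$, and $r\ge q\log(eD)$. Then $\prod_d\binom{q_d+r-1}r\le e^{3r}$. In particular, $H(K)\le e^{3K}$.

*Proof.* (a) The space $\mathcal H_r$ lies in the $r$-th symmetric power of $E$, which gives the first term in $H(r)$. The vector-valued polynomial $f(\theta_1,\dots,\theta_D)^{\otimes r}$ is homogeneous of degree $r$ in each $\theta_d$. Its values lie in the span of its coefficients, of which there are $\prod_d\binom{k_d+r-1}r\le(r+1)^k$.

(b) Each factor is at most $(2er/q_d)^{q_d}$. The entropy of the distribution $(q_d/q)_d$ is at most $\log D$. So the logarithm of the product is at most $q\log(2er/q)+q\log D\le2r+r$. □

**Lemma 2.** For every $r\ge1$ there is a family of at most $rn^r$ nonnegative vectors $w\in\mathbb R^n$, each with $\|w\|_2^2=H(r)^{1/r}$, with the following property. For every $x\in\mathcal T$, some $w$ in the family satisfies $|x_j|\le w_j$ for all $j$.

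*Proof.* For $J=(j_1,\dots,j_r)\in[n]^r$, let $e_J=e_{j_1}\otimes\cdots\otimes e_{j_r}$. The numbers $Q(J)=\|\Pi_re_J\|_2^2/\dim\mathcal H_r$ form a probability distribution. For $x\in\mathcal T$,
$$x_{j_1}^2\cdots x_{j_r}^2=\langle x^{\otimes r},\Pi_re_J\rangle^2\le H(r)\,Q(J).$$
In particular, every prefix consisting of indices in the support of $x$ has positive probability.

For each prefix $J'$ of length less than $r$ and of positive probability, including the empty prefix, put into the family the vector with
$$w_j^2=H(r)^{1/r}\,Q(j\mid J').$$
Here $Q(j\mid J')$ is the conditional probability that the next index is $j$.

Suppose no member dominates $x$. Then we can successively choose $j_1,\dots,j_r$ with
$$x_{j_a}^2>H(r)^{1/r}\,Q(j_a\mid j_1,\dots,j_{a-1}).$$
Each chosen index is in the support of $x$, so the next conditional distribution is defined. Multiplying these inequalities gives $x_{j_1}^2\cdots x_{j_r}^2>H(r)Q(J)$, a contradiction. □

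**Lemma 3.** There is a finite $T\subseteq\mathcal T$ such that every point of $\mathcal T$ is within distance $\varepsilon/(8n)$ of $T\cup(-T)$. Moreover, $T$ has nested partitions $\mathcal P_0,\dots,\mathcal P_I$ that satisfy (6), with $\mathcal P_I$ consisting of singletons.

*Proof. The net.* Let $\eta=\varepsilon/(8n)$ and $r=\lceil(4k/\eta^2)^2\rceil$. Take a maximal $T\subseteq\mathcal T$ whose distinct points satisfy $\|x\pm x'\|_2\ge\eta$ for both signs. For such points,
$$|\langle x^{\otimes r},x'^{\otimes r}\rangle|\le e^{-r\eta^2/2}<(r+1)^{-k},$$
where we used $\log(r+1)\le\sqrt r$. If $T$ had $(r+1)^k+1$ points, their tensor powers would have a strictly diagonally dominant Gram matrix. This contradicts Lemma 1(a). Hence $\log|T|\lesssim kL\le u_I$.

*The Gaussian width.* We use the moment argument found in Dartois and McKenna (2026). Let $\xi=(g+\mathrm ig')/\sqrt2$, with $g,g'$ independent standard Gaussian vectors. By Wick's formula, $\mathbb E\,\xi^{\otimes K}(\xi^{\otimes K})^*$ is $K!$ times the projection onto the symmetric tensors. Therefore
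$$\mathbb E\max_{x\in T}|\langle\xi,x\rangle|^{2K}\le\mathbb E\|\Pi_K\xi^{\otimes K}\|_2^2=K!\dim\mathcal H_K\le(e^3K)^K.$$
It follows that $\mathbb E\max_{x\in T}\langle g,x\rangle\lesssim\sqrt K$. Let $\mathcal Q_\nu$ be the partitions given by the majorizing measure theorem.

*The $\ell_\infty$ covers.* For each integer $r\ge1$, the unit ball of $E$ is covered by $(2n+1)^r$ balls of $\ell_\infty$ radius $\sqrt{\mu/r}$. This is a greedy form of the Maurey-type estimate used by Rudelson and Vershynin (2008).

To prove it, start from $z=x$. Whenever some $|z_j|>\sqrt{\mu/r}$, subtract $\operatorname{sign}(z_j)(\mu r)^{-1/2}P_Ee_j$ from $z$. Since $\langle z,P_Ee_j\rangle=z_j$, each step lowers $\|z\|_2^2$ by more than $2/r-1/r$. The process stops in fewer than $r$ steps, so $x-z$ takes at most $(2n+1)^r$ values.

*The partitions.* For each $l<I$, label each $x\in T$ by a covering ball that contains it and by a vector from Lemma 2 that dominates it, both for $r=2^l$. For $i<I$, put two points in the same cell of $\mathcal P_i$ when they have the same labels for all $l\le i$ and share a cell of $\mathcal Q_{i+\lceil\log_2L\rceil}$. Let $\mathcal P_I$ consist of singletons.

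Multiplying the numbers of labels and cells gives $\log|\mathcal P_i|\lesssim2^iL$. The labels of level $i$ give the two bounds on $F_B$. The majorizing measure theorem gives the last bound in (6). □

**Lemma 4.** Let $\Phi$ be an SJLT, let $(c_{aj})$ be a fixed array, and let $u\ge1$. With probability at least $1-3e^{-u}$,

$$\Big|\sum_{a,j}\Phi_{aj}c_{aj}\Big|\lesssim\sqrt{\frac um}\,\|c\|_2+\frac u{\sqrt s}\|c\|_\infty,\tag{16}$$

$$\sum_{a,j}|\Phi_{aj}c_{aj}|\lesssim\frac{\sqrt s}m\|c\|_1+\frac u{\sqrt s}\|c\|_\infty,\tag{17}$$

where all norms are entrywise.

*Proof.* Put $q=s/m$. For numbers $z_{aj}\ge0$, expanding the product and using Definition 2 gives
$$\mathbb E\prod_{a,j}(1+\chi_{aj}z_{aj})\le\exp\Big(q\sum_{a,j}z_{aj}\Big).$$
Let $0<\lambda\le1/\|c\|_\infty$. Taking $z_{aj}=\cosh(\lambda c_{aj})-1$ and then $z_{aj}=e^{\lambda|c_{aj}|}-1$, we obtain
$$\mathbb Ee^{\pm\lambda\sum\sigma_{aj}\chi_{aj}c_{aj}}\le e^{q\lambda^2\|c\|_2^2},\qquad\mathbb Ee^{\lambda\sum\chi_{aj}|c_{aj}|}\le e^{2q\lambda\|c\|_1}.$$
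Apply Markov's inequality, optimize over $\lambda$, and divide by $\sqrt s$. □

The next lemma is the standard decoupling argument.

**Lemma 5.** Let $\Phi'$ be an independent copy of an SJLT $\Phi$, let $\mathcal U$ be a finite set of pairs of vectors, and let $\psi$ be convex and nondecreasing. Then
$$\mathbb E\,\psi\Big(\max_{(x,y)\in\mathcal U}|\langle\Phi x,\Phi y\rangle-\langle x,y\rangle|\Big)\le\mathbb E\,\psi\Big(4\max_{(x,y)\in\mathcal U}|\langle\Phi x,\Phi'y\rangle|\Big).$$

*Proof.* The columns $\Phi_j$ are independent, centered unit vectors. For a uniformly random subset $S\subseteq[n]$,
$$\langle\Phi x,\Phi y\rangle-\langle x,y\rangle=4\,\mathbb E_S\sum_{j\in S,\ l\notin S}x_jy_l\langle\Phi_j,\Phi_l\rangle.$$
Move $\mathbb E_S$ outside $\psi$ by Jensen's inequality. For fixed $S$, replacing $\Phi_l$ by $\Phi'_l$ for $l\notin S$ does not change the joint distribution. The resulting sum is the conditional expectation of $\langle\Phi x,\Phi'y\rangle$ given $(\Phi_j)_{j\in S}$ and $(\Phi'_l)_{l\notin S}$. A second application of Jensen's inequality completes the proof. □

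**Lemma 6.** Let $\ell,w,a$ be positive integers with $(2\ell-1)^{D-1}\le R$ and $\ell wa\le p$. Put $G=\ell^Dw$ and $h=a^D$. There are matrices $A_\eta$, $\eta>0$, such that every $x\in\mathcal B_{G,h}$ equals $\lim_{\eta\to0}A_\eta\vartheta_\eta$ for some $\vartheta_\eta\in\mathcal S_{\odot D,R}$.

*Proof.* We use the quadratic weights of Strassen (1987), in the form developed by Vrana and Christandl (2017).

Index $\ell wa$ of the coordinates in mode $d$ by $(i_d,\omega,\alpha_d)\in[\ell]\times[w]\times[a]$. Index the rank-one terms by $\rho\in\{1-\ell,\dots,\ell-1\}^{D-1}$. For $i\in[\ell]^D$, put $\rho(i)=(i_d-i_D)_{d<D}$. Then
$$\|\rho-\rho(i)\|_2^2=\|\rho(i)\|_2^2+\sum_{d=1}^Dc_d(i_d,\rho),$$
where $c_d=-2\rho_di_d$ for $d<D$, and $c_D=\|\rho\|_2^2+2i_D\sum_{d<D}\rho_d$.

The blocks are indexed by $(i,\omega)$, and the positions within a block by $\alpha\in[a]^D$. Let row $(i,\omega,\alpha)$ of $A_\eta$ read the tensor entry at $((i_d,\omega,\alpha_d))_{d\le D}$ and multiply it by $\eta^{\|\rho(i)\|_2^2}$. Take factors of the form
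$$\theta_d^{(\rho)}(i_d,\omega,\alpha_d)=\eta^{c_d(i_d,\rho)}\,u_d(i_d,\rho,\omega,\alpha_d).$$
The entry $(i,\omega,\alpha)$ of $A_\eta\vartheta_\eta$ is then
$$\sum_\rho\eta^{\|\rho-\rho(i)\|_2^2}\prod_du_d(i_d,\rho,\omega,\alpha_d)\ \longrightarrow\ \prod_du_d(i_d,\rho(i),\omega,\alpha_d)\qquad(\eta\to0).$$

For each $d$, the map $i\mapsto(i_d,\rho(i))$ is injective. So the vectors $u_d(i_d,\rho(i),\omega,\cdot)$ can be prescribed separately for every block. Each block of the limit is thus an arbitrary rank-one tensor, and this includes every array with at most one nonzero entry. □

Call a random vector $v\in\mathbb R^m$ *regular* if it always has at most $\bar s$ nonzero entries and satisfies $\frac12\le\|v\|_2^2\le\frac32$.

**Lemma 7.** Let $v,v'$ be i.i.d. and regular, and let $\xi=\langle v,v'\rangle$. With probability at least $1/2$ over $v$,
$$\mathbb E_{v'}\,\xi^2\,\mathbf 1\big[|\xi|\ge1/(50\bar s)\big]\ge\frac1{128m}.$$

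*Proof.* Let $\Sigma=\mathbb Evv^\top$ and $S=\{a:\Sigma_{aa}\ge\mathbb E|v_a|/(5\sqrt{\bar s})\}$. Since $\|v\|_1\le\sqrt{3\bar s/2}$, we have $\sum_{a\notin S}\Sigma_{aa}\le1/4$. So $\sum_{a\in S}\Sigma_{aa}\ge1/4$, and
$$F:=\sum_{a\in S}\sum_{a'\in[m]}\Sigma_{aa'}^2\ge\sum_{a\in S}\Sigma_{aa}^2\ge\frac1{16m}.$$
The variable $\xi_S=\sum_{a\in S}v_av'_a$ satisfies
$$\mathbb E\xi\xi_S=F,\qquad\mathbb E\xi_S^2\le F,\qquad\mathbb E|\xi_S|\le\sum_{a\in S}(\mathbb E|v_a|)^2\le25\bar sF.$$
The first and third relations give $\mathbb E\,\xi\xi_S\mathbf 1[|\xi|\ge1/(50\bar s)]\ge F/2$. By Cauchy-Schwarz and the second relation,
$$\mathbb E\,\xi^2\mathbf 1\big[|\xi|\ge1/(50\bar s)\big]\ge\frac F4\ge\frac1{64m}.\tag{18}$$

Suppose the set of $v$ violating the conclusion had probability at least $1/2$. Condition both $v$ and $v'$ to lie in that set. They remain i.i.d. and regular, but the left side of (18) is now less than $2/(128m)$. This is a contradiction. □

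**Lemma 8.** Let $G\ge2$, and let $\Gamma\in\mathbb R^{m\times Gh}$ have i.i.d. columns with at most $\bar s$ nonzeros each. Suppose $\Gamma$ $\varepsilon$-embeds $\mathcal B_{G,h}$ with probability at least $1-\varepsilon^3/100$. Then
$$\frac Gm\lesssim\varepsilon^2,\qquad\min\Big\{\frac{Gh}m,\frac G{\bar s^2}\Big\}\lesssim\varepsilon^2,\qquad\min\Big\{\frac{Gh}m,\frac G{\bar s}\Big\}\lesssim\varepsilon.$$

*Proof.* Replace by $e_1$ each column whose squared norm lies outside $[\frac12,\frac32]$. This changes nothing when the embedding succeeds, so we may assume that the columns are copies of a regular vector $v$. By polarization, success implies

$$|\langle\Gamma x,\Gamma x'\rangle|\le\varepsilon\tag{19}$$

for all unit $x,x'\in\mathcal B_{G,h}$ supported on disjoint sets of blocks.

*A selection estimate.* Fix $y$ with $\|y\|_2^2\le3/2$, and fix $g=\lfloor G/2\rfloor\ge G/3$ blocks. Let $Q$ be the maximum of $\langle y,\Gamma x\rangle^2$ over unit $x\in\mathcal B_{G,h}$ supported on these blocks. By Cauchy-Schwarz,
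$$Q=\sum_{\text{chosen blocks }B}\ \max_{j\in B}\langle y,\Gamma_j\rangle^2.$$

Suppose that $X=\langle y,v\rangle^2\mathbf 1[\langle y,v\rangle^2\ge\lambda]$ has mean at least $\gamma$, and consider the maximum of $h$ independent copies of $X$. If $\mathbb P(X>0)\ge1/(2h)$, its mean is at least $(1-e^{-1/2})\lambda\ge\lambda/3$. Otherwise, the events in which exactly one copy is nonzero contribute at least $h\gamma/2$. Thus

$$\mathbb EQ\ge g\max\big\{\gamma,\ \tfrac13\min\{h\gamma,\lambda\}\big\}.\tag{20}$$

The summands of $Q$ are independent and lie in $[0,3]$, so $\mathbb EQ^2\le(\mathbb EQ)^2+3\mathbb EQ$. The Paley-Zygmund inequality gives, for $0<\theta\le3$,

$$\mathbb EQ\ge\theta\quad\Longrightarrow\quad\mathbb P(Q\ge\theta/2)\ge\theta/24.\tag{21}$$

*The first two bounds.* Condition on $y=\Gamma e_1$, and choose blocks that do not contain the first coordinate. By Lemma 7, with probability at least $1/2$ we may use $\gamma=1/(128m)$ and $\lambda=(50\bar s)^{-2}$ in (20). If the right side of (20) were at least $4\varepsilon^2$, then (21) would make (19) fail with probability at least $\varepsilon^2/12$. This contradicts the hypothesis. So the right side is less than $4\varepsilon^2$, which gives the first two bounds.

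*The third bound.* Entries with $v_a^2<1/(4\bar s)$ carry total squared mass at most $1/4$. Hence there is a row $a$ such that $y=e_a$ admits $\gamma=1/(4m)$ and $\lambda=1/(4\bar s)$. By (20), it suffices to show that $\mathbb EQ<6\varepsilon$ for this $y$. Suppose otherwise.

Let $U=\Gamma x$, where $x$ attains the maximum defining $Q$ and has its sign chosen so that $U_a=\sqrt Q$. Ties are broken by a fixed rule. By (21), the event
$$\Omega=\{Q\ge3\varepsilon,\ \|U\|_2^2\le3/2\}$$
has probability at least $\varepsilon/4-\varepsilon^3/100\ge\varepsilon/8$.

Construct $U'$ and $\Omega'$ in the same way from $g$ other blocks. Given $\Omega\cap\Omega'$, the vectors $U$ and $U'$ are i.i.d., so
$$\mathbb E[\langle U,U'\rangle\mid\Omega\cap\Omega']=\|\mathbb E[U\mid\Omega]\|_2^2\ge3\varepsilon.$$
On this event $\langle U,U'\rangle\le3/2$. Hence $\langle U,U'\rangle>\varepsilon$ with conditional probability at least $\varepsilon$. So (19) fails with probability at least $\varepsilon^3/64$, a contradiction. □
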